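# Diverging Candecomp/Parafac components and best low-rank approximations of real $p\times q\times2$ arrays: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stegeman [*SIAM J. Matrix Anal. Appl.*, 30 (2008), pp. 988–1007] showed that if a real $p\times q\times2$ array has no best rank-$R$ approximation, then Candecomp/Parafac (CP) updates converging to a regular optimal boundary point contain groups of components with diverging weights and bounded sums. We give a short proof under the same regularity condition, using only the eigenprojectors of one $R\times R$ matrix. There is a group for each defective eigenvalue of the limit. If such an eigenvalue also has a Jordan block of size 1, fixing the members of its group may require a subsequence, and we show that this cannot be avoided. By a separate short argument, with no regularity condition, we prove the conjectures of the same paper on the existence of best rank-$R$ approximations of generic arrays.

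**Key words.** low-rank tensor approximation, Candecomp, Parafac, diverging components, matrix pencils, eigenprojectors

**AMS subject classifications.** 15A18, 15A22, 15A69, 62H25

## 1. Introduction

We study two questions about a real $p\times q\times2$ array: whether it has a best approximation of rank at most $R$, and how its approximations behave if it has none. This section fixes notation, states the theorem of Stegeman [10] for which we give a new proof, and compares our arguments with earlier ones.

### 1.1. Low-rank approximation

Throughout, $p\ge q\ge2$ and $R\ge2$. We identify $\underline X\in\mathbb R^{p\times q\times2}$ with its pair of slices $(X_1,X_2)$. Its rank is the least number of real outer products $a\circ b\circ c$ with sum $\underline X$. Let $\mathcal S_R$ be the set of arrays of rank at most $R$, and let $\overline{\mathcal S}_R$ be its closure.

A *best rank-$R$ approximation* of $\underline X$ is a point of $\mathcal S_R$ nearest to $\underline X$ in the Frobenius norm. It need not exist; see De Silva and Lim [1]. A nearest point of $\overline{\mathcal S}_R$ always exists.

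### 1.2. The CP model and diverging components

A CP decomposition of $\underline Y\in\mathcal S_R$ is an expression

$$\underline Y=\sum_{r=1}^R\underline T_r,\qquad \underline T_r=\omega_r\,(a_r\circ b_r\circ c_r),\qquad \|a_r\|=\|b_r\|=\|c_r\|=1.$$

With $A=[a_1|\cdots|a_R]$, $B=[b_1|\cdots|b_R]$, and $D_k=\operatorname{diag}(\omega_1c_{k1},\dots,\omega_Rc_{kR})$, this reads

$$Y_k=AD_kB^T,\qquad k=1,2.\tag{1.1}$$

A *sequence of CP updates* $\underline Y^{(n)}$ is any sequence of such decompositions. The components of each update may be numbered as we please. As in [10], disjoint nonempty sets $I_1,\dots,I_m\subseteq\{1,\dots,R\}$ are *groups of diverging components* if, for each $j$,

$$|\omega_r^{(n)}|\to\infty\ \text{ for all } r\in I_j,\qquad\text{and}\qquad \sum_{r\in I_j}\underline T_r^{(n)}\ \text{ is bounded}.\tag{1.2}$$

For $R\le q$, we call an array $\widetilde{\underline X}$ *regular* if

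$$\widetilde X_1=UV^T,\qquad \widetilde X_2=UMV^T,\tag{1.3}$$

where $U$ ($p\times R$) and $V$ ($q\times R$) have rank $R$ and $M$ is $R\times R$. This covers the regularity condition in every case of [10, section 3]. There it is assumed that $S\widetilde X_kT$ is an $R\times R$ matrix $G_k$ padded with zeros, where $S$, $T$, and $G_1$ are nonsingular. Then (1.3) holds with

$$U=S^{-1}[I_R|O]^T,\qquad V^T=[G_1|O]\,T^{-1},\qquad M=G_2G_1^{-1}.$$

The main theorem of [10] concerns an array $\underline X$ without a best rank-$R$ approximation, and CP updates converging to a regular point of $\overline{\mathcal S}_R$ nearest to $\underline X$. It assigns a group of diverging components to each *defective* eigenvalue of $M$, that is, each eigenvalue with a Jordan block of size at least 2. In this setting, it confirms an explanation of divergence proposed by Kruskal, Harshman, and Lundy [8].

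### 1.3. Matrix pencils and earlier results

Ten Berge and Kiers [15] proved that almost every $p\times q\times2$ array has rank $\min(p,2q)$ if $p>q$, and rank $p$ or $p+1$ if $p=q$. These are the *typical ranks*. We also use the following well-known facts; compare Ja'Ja' [4] and Stegeman and De Lathauwer [12].

**Proposition 1.1.** *Let $\underline G\in\mathbb R^{R\times R\times2}$.*

(i) *If $G_1$ is nonsingular, then $\underline G\in\mathcal S_R$ if and only if $G_2G_1^{-1}$ is diagonalizable over $\mathbb R$.*

(ii) *If $G_1$ is nonsingular and $\underline G\in\overline{\mathcal S}_R$, then $G_2G_1^{-1}$ has only real eigenvalues.*

(iii) *If $G_1$ and $G_2$ are upper triangular, then $\underline G\in\overline{\mathcal S}_R$.*

*Proof.* If $G_k=AD_kB^T$ with $G_1$ nonsingular, then $G_2G_1^{-1}=AD_2D_1^{-1}A^{-1}$. Conversely, if $G_2G_1^{-1}=A\Lambda A^{-1}$ with $\Lambda$ diagonal, take $D_1=I_R$, $D_2=\Lambda$, and $B^T=A^{-1}G_1$. This proves (i), and (ii) follows by continuity. For (iii), perturb the diagonals so that $G_1$ is nonsingular and $G_2G_1^{-1}$ has distinct diagonal entries, and apply (i). ∎

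We now relate our proofs to the literature. The divergence proof in [10] treats $p=q=R$ first and then makes two reductions to that case. It draws on the rank formula of Ja'Ja' [4], the description of the boundary of $\mathcal S_R$ in Stegeman [9], and Kruskal's uniqueness theorem [7]. Updates with repeated eigenvalues are referred to [9].

De Silva and Lim [1] and Krijnen, Dijkstra, and Stegeman [6] obtain unbounded weights for arrays of any size, but do not identify the groups. Stegeman and De Lathauwer describe the limit by its Jordan form in [12]. In [13] they study proportionality within a group by explicit eigenvector formulas.

We keep from [9, 10] the idea of reading a CP decomposition as an eigendecomposition, but we follow the eigenprojectors instead of the eigenvectors. The sum of the projectors belonging to a cluster of eigenvalues is continuous. This fact is classical (see Kato [5, Chapter II]), and we include its short proof. All sizes and all updates are then handled at once, with no rank formula, boundary description, or uniqueness theorem. We also obtain the limit of each cluster of components.

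The conjectures of [10] on existence were taken up by Stegeman [11]. That paper proves case 7 of Table 2.1 below. It derives the central case 2 from the generalized Schur decomposition, assuming a conjecture on strict second-order optimality [11, Conjecture 3.2], and extends this analysis to the other cases. Our argument needs only first-order optimality, like that of [1] for $2\times2\times2$ arrays, and is unconditional.

Section 2 treats existence and section 3 proves the divergence theorem. The two sections are independent. Section 4 gives examples that correct two details of the statements in [10], and section 5 is a discussion.

## 2. Best low-rank approximations of generic arrays

**Theorem 2.1.** *The statements in Table 2.1 hold. Here "mixed" means that, among the arrays of the stated size and rank, existence and nonexistence each hold on a set of positive volume.*

**Table 2.1.** *Existence of a best rank-$R$ approximation, with cases numbered as in* [10].

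| Case | Size | Rank of $\underline X$ | $R$ | Existence |
|---|---|---|---|---|
| 1 | $p=q$ | $p+1$ | $R\ge p+1$ | always |
| 2 | $p=q$ | $p+1$ | $R=p$ | zero volume |
| 3 | $p=q$ | $p+1$ | $R<p$ | mixed |
| 4 | $p=q$ | $p$ | $R\ge p$ | always |
| 5 | $p=q$ | $p$ | $R<p$ | mixed |
| 6 | $p>q$ | $\min(p,2q)$ | $R\ge\min(p,2q)$ | always |
| 7 | $p>q$ | $\min(p,2q)$ | $q<R<\min(p,2q)$ | almost everywhere |
| 8 | $p>q$ | $\min(p,2q)$ | $R=q$ | mixed |
| 9 | $p>q$ | $\min(p,2q)$ | $R<q$ | mixed |

All the nonexistence statements come from one lemma.

**Lemma 2.2.** *Let $\underline Y$ in (1.1) be a best rank-$R$ approximation of $\underline X$, and put $E_k=X_k-Y_k$.*

(i) *If $p=q=R$, then $E_kB=O$ and $A^TE_k=O$ for $k=1,2$.*

(ii) *If $R\le q$, then $A^TE_kB=O$ for $k=1,2$.*

*Proof.* (i) For all $w_1,w_2\in\mathbb R^R$, the array with slices $Y_k+w_kb_R^T$ lies in $\overline{\mathcal S}_R$. For nonsingular $A$, this follows from Proposition 1.1(iii), because

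$$Y_k+w_kb_R^T=A\,(D_k+A^{-1}w_ke_R^T)\,B^T$$

and the middle factor is upper triangular. For singular $A$, it follows by taking a limit.

Since $\underline Y$ is also nearest to $\underline X$ in $\overline{\mathcal S}_R$, the choice $w_1=w_2=0$ minimizes $\sum_k\|E_k-w_kb_R^T\|^2$. Hence $E_kb_R=0$. Any component can be numbered last, so $E_kB=O$. Transposing the slices gives $A^TE_k=O$.

(ii) Let $P$ and $Q$ each have $R$ orthonormal columns, whose spans contain the columns of $A$ and $B$, respectively. By Pythagoras' theorem, the $R\times R\times2$ array with slices $P^TY_kQ$ is a best rank-$R$ approximation of the one with slices $P^TX_kQ$. By (i), $P^TE_kB=(P^TE_kQ)(Q^TB)=O$. Premultiply by $A^TP$. ∎

We now prove Theorem 2.1 case by case.

**Cases 1, 4, and 6.** The array lies in $\mathcal S_R$, so there is nothing to prove.

**Case 2.** Suppose that $\underline X\notin\mathcal S_p$ has a best approximation (1.1). Some $E_k$ is nonzero, so $A$ is singular by Lemma 2.2(i). The same lemma gives $X_k^TA=Y_k^TA$ and $X_kB=Y_kB$. Therefore

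$$X_kX_k^TA=X_kBD_kA^TA=A\,(D_kB^TBD_kA^TA),\qquad k=1,2.$$

Thus the column space of $A$ is a nonzero proper subspace invariant under both $X_1X_1^T$ and $X_2X_2^T$.

For almost every $X_1$, the matrix $X_1X_1^T$ has distinct eigenvalues and hence finitely many invariant subspaces. For each nonzero proper one, fix nonzero vectors $u$ in it and $v$ orthogonal to it. Invariance under $X_2X_2^T$ requires $v^TX_2X_2^Tu=0$, which is a nontrivial polynomial equation in $X_2$. By Fubini's theorem, $\underline X$ lies in a set of zero volume.

**Case 7.** The argument here is that of [11, Theorem 4.1], phrased in terms of row spaces. The rank of an array $\underline Y$ depends only on the row space of $[Y_1|Y_2]$, because matrices with equal row spaces are left multiples of each other. For $\underline Y\in\mathcal S_R$, this matrix has rank at most $R$. By the Eckart–Young theorem [2], the truncated singular value decomposition $[Z_1|Z_2]$ of $[X_1|X_2]$ is a nearest matrix of rank at most $R$. It therefore suffices to show that $\underline Z\in\mathcal S_R$ for almost every $\underline X$.

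Give $\underline X$ independent standard normal entries. The row space of $[Z_1|Z_2]$ is almost surely a well-defined $R$-dimensional subspace of $\mathbb R^{2q}$, and its distribution is orthogonally invariant. There is only one such distribution, and it is also that of the row space of a standard normal $R\times2q$ matrix. Hence $\underline Z$ almost surely has the typical rank of $R\times q\times2$ arrays. This rank is $R$, since $q<R<2q$.

**Cases 3, 5, 8, and 9.** Here $R\le q$ and $R<p$. Let $\underline X(M)$ be the array (1.3) with $U=[I_R|O]^T$ and $V=[I_R|O]^T$. Put $\underline X^\pm=\underline X(M^\pm)$, where

$$M^+=\operatorname{diag}(0,1,\dots,R-1),\qquad M^-=\tfrac12(e_2e_1^T-e_1e_2^T).$$

*Every array near $\underline X^+$ has a best approximation.* (For quantitative results of this kind, see Evert and De Lathauwer [3].) Let $\underline Y$ be nearest to $\underline X$ in $\overline{\mathcal S}_R$, and let $G_k$ be the leading $R\times R$ block of $Y_k$. Since $\underline X^+\in\mathcal S_R$, we have $\|\underline Y-\underline X^+\|\le2\|\underline X-\underline X^+\|$. If this is small, then $G_1$ is nonsingular and $G_2G_1^{-1}$ has distinct real eigenvalues, so $\underline G$ has rank at most $R$.

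The matrices $[Y_1|Y_2]$ and $[Y_1^T|Y_2^T]$ have rank at most $R$, so in each of them the first $R$ rows span all rows. Hence $Y_k=SG_kT^T$ for some $S$ and $T$ independent of $k$, and $\underline Y\in\mathcal S_R$.

*No array near $\underline X^-$ has a best approximation.* Otherwise, there are arrays $\underline X^{(n)}\to\underline X^-$ with best approximations $\underline Y^{(n)}$. Let $P_n$ and $Q_n$ be the orthogonal projectors onto the column spaces of $A^{(n)}$ and $B^{(n)}$. Lemma 2.2(ii) gives $Y_k^{(n)}=P_nX_k^{(n)}Q_n$. Along a subsequence, $P_n\to P$ and $Q_n\to Q$. Then $\underline Y^{(n)}$ tends to the array $\underline Y\in\overline{\mathcal S}_R$ with

$$Y_1=(PU)(QV)^T,\qquad Y_2=(PU)M^-(QV)^T.$$

Comparison with $\underline X(O)\in\mathcal S_R$ gives $\|\underline X^--\underline Y\|\le\|M^-\|<1$. So the leading $R\times R$ block of $Y_1$ is nonsingular, and $PU$ and $QV$ have rank $R$. Applying their left inverses shows that $(I_R,M^-)$ is a limit of arrays of rank at most $R$. This contradicts Proposition 1.1(ii), and settles cases 8 and 9.

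For cases 3 and 5, where $p=q$, it remains to show that both typical ranks have positive volume in every neighborhood of $\underline X^\pm$.

Changing one entry makes $M^-$ symmetric, so both arrays have rank at most $R+1\le p$. Perturbing a $p$-term decomposition gives nearby arrays for which $X_1$ is nonsingular and $X_2X_1^{-1}$ has $p$ distinct real eigenvalues. This condition is open and implies rank $p$.

Next, replace the zeros on the diagonal of $X_1^\pm$ by $\varepsilon>0$. For $\underline X^+$, also add $\varepsilon(e_pe_1^T-e_1e_p^T)$ to the second slice. Then $X_2X_1^{-1}$ has the eigenvalue $i/2$ in the case of $\underline X^-$, and $i\sqrt\varepsilon$ in the case of $\underline X^+$. Having a nonreal eigenvalue is an open condition. It implies rank larger than $p$, and hence rank $p+1$ almost everywhere. This completes the proof of Theorem 2.1. ∎

## 3. Diverging CP components

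**Theorem 3.1.** *Let CP updates $\underline Y^{(n)}$ converge to a regular array (1.3). Let $\mu_1,\dots,\mu_t$ be the distinct eigenvalues of $M$. Suppose that $\mu_j$ has algebraic multiplicity $d_j$ and exactly $s_j$ Jordan blocks of size 1. Then all $\mu_j$ are real. Moreover, for a suitable numbering of the components of each update, $\{1,\dots,R\}$ splits into sets $J_j$ of size $d_j$ with the following properties.*

(i) *The sum $\sum_{r\in J_j}\underline T_r^{(n)}$ converges to $(U\Pi_jV^T,\,UM\Pi_jV^T)$, where $\Pi_j$ projects onto the generalized eigenspace of $\mu_j$ along the other generalized eigenspaces.*

(ii) *For the first $d_j-s_j$ indices $r\in J_j$, we have $|\omega_r^{(n)}|\to\infty$.*

(iii) *For $r\in J_j$, all accumulation points of $a_r^{(n)}$, $b_r^{(n)}$, and $c_r^{(n)}$ lie in $U\ker(M-\mu_jI_R)$, $V\ker(M^T-\mu_jI_R)$, and $\operatorname{span}\{(1,\mu_j)^T\}$, respectively.*

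*Proof.* We omit the superscript $(n)$ from the CP parameters. Fix $L$ and $N$ with $LU=V^TN=I_R$. Then

$$G_n:=LY_1^{(n)}N=(LA)\,D_1\,(B^TN)\to I_R,$$

so $K:=LA$ and $D_1$ are nonsingular for large $n$. Put $\lambda_r=c_{2r}/c_{1r}$ and

$$U_n=AK^{-1},\qquad V_n^T=KD_1B^T,\qquad M_n=K\operatorname{diag}(\lambda_1,\dots,\lambda_R)K^{-1}.$$

The identities $U_nG_n=Y_1^{(n)}N$, $V_n^T=LY_1^{(n)}$, and $M_nG_n=LY_2^{(n)}N$ show that $U_n\to U$, $V_n\to V$, and $M_n\to M$. The rank-1 eigenprojectors $P_r=Ke_re_r^TK^{-1}$ of $M_n$ satisfy

$$\underline T_r=(U_nP_rV_n^T,\ U_nM_nP_rV_n^T),\qquad P_rG_n=\omega_rc_{1r}\,La_rb_r^TN.\tag{3.1}$$

By continuity of eigenvalues, the $\mu_j$ are real, and we can number the components so that $\lambda_r\to\mu_j$ for $r$ in a set $J_j$ of size $d_j$. Within $J_j$, we order them by decreasing $|\omega_r|$.

(i) Let $g_n(z)=\prod_{r\in J_j}(z-\lambda_r)$ and $h_n(z)=\prod_{r\notin J_j}(z-\lambda_r)$, with limits $g$ and $h$. Exactly one of $g$ and $h$ vanishes at each eigenvalue of $M$. Hence $(g+h)(M)$ is nonsingular, and for large $n$,

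$$\sum_{r\in J_j}P_r=h_n(M_n)\,[(g_n+h_n)(M_n)]^{-1}\ \longrightarrow\ h(M)\,[(g+h)(M)]^{-1}=\Pi_j.$$

The first equality holds because $h_n/(g_n+h_n)$ equals 1 at $\lambda_r$ for $r\in J_j$, and 0 at the other $\lambda_r$. The last holds because $g(M)$ vanishes on the generalized eigenspace of $\mu_j$ and $h(M)$ vanishes on the others. Now apply (3.1).

(ii) If this fails, then the last $s_j+1$ weights in $J_j$ are bounded along a subsequence. By (3.1), so are the corresponding $P_r$. Along a further subsequence, their sum tends to an idempotent $P$ of trace $s_j+1$. From $M_nP_r=P_rM_n=\lambda_rP_r$ we get $MP=PM=\mu_jP$. So the range and kernel of $P$ split $M$ into a direct sum with one summand $\mu_jI_{s_j+1}$. This gives $s_j+1$ Jordan blocks of size 1, a contradiction.

(iii) The vector $c_r$ is proportional to $(1,\lambda_r)^T$. Also, $a_r=U_n(La_r)$ and $M_n(La_r)=\lambda_r(La_r)$. Passing to limits proves the claims for $c_r$ and $a_r$. Transposing all slices exchanges $(A,U)$ with $(B,V)$, replaces $M$ by $M^T$, and leaves the $\lambda_r$ unchanged. This gives the claim for $b_r$. ∎

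Theorem 3.1 holds along the whole sequence. The theorem of [10] follows directly.

**Corollary 3.2.** *Suppose that $\underline X$ has no best rank-$R$ approximation. Let CP updates converge to a regular array $\widetilde{\underline X}$, as in (1.3), that is nearest to $\underline X$ in $\overline{\mathcal S}_R$. Then $M$ has $m\ge1$ defective eigenvalues, say $\mu_1,\dots,\mu_m$. With the numbering of Theorem 3.1, the following hold.*

(i) *If $s_1=\dots=s_m=0$, then (1.2) holds for the whole sequence, with $I_j=J_j$ for $j\le m$.*

(ii) *In all cases, every subsequence has a further subsequence on which (1.2) holds, with sets $I_j\subseteq J_j$ of size at least $d_j-s_j\ge2$ for $j\le m$.*

(iii) *In each of these groups, the vectors $c_r$ become proportional, and the vectors $a_r$ and the vectors $b_r$ each become linearly dependent. If $\mu_j$ has a single Jordan block, then the vectors of its group become proportional in all three modes.*

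*Proof.* The eigenvalues of $M$ are real. If $M$ were diagonalizable, then $\widetilde{\underline X}$ would lie in $\mathcal S_R$ and be a best approximation. Hence $m\ge1$.

Statement (i) is contained in Theorem 3.1. For (ii), pass to a subsequence on which each $|\omega_r|$ is either bounded or tends to infinity, and remove from $J_j$ the components with bounded weights.

For (iii), divide the sum over $I_j$ by its largest absolute weight. At any accumulation point we obtain a relation $\sum_{r\in I_j}\tau_r\,a_r\circ b_r\circ c_r=0$ with some $\tau_r\ne0$. This is impossible if the $a_r$, or the $b_r$, are linearly independent. The claims on proportionality follow from Theorem 3.1(iii). ∎

## 4. Examples

Corollary 3.2 departs from the wording of [10] in two respects. It uses a subsequence when a defective eigenvalue also has a Jordan block of size 1, and it does not express $m$ through the rank of the limit. Both changes are necessary.

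**Example 4.1.** Let $p=q=R=3$ and $\widetilde{\underline X}=(I_3,e_1e_2^T)$. This array has rank larger than 3. We approach it by updates with first slice $I_3$ and second slice

$$Y_2^{(n)}=\begin{cases}e_1e_2^T+n^{-1}\operatorname{diag}(0,1,2),&n\text{ odd},\\ e_1e_2^T+n^{-1}e_2e_3^T+\varepsilon_n\operatorname{diag}(0,1,2),&n\text{ even},\end{cases}$$

where $0<\varepsilon_n\le1/n$. The eigenvalues are real and distinct, so all updates lie in $\mathcal S_3$. We decompose them as in Proposition 1.1(i).

For odd $n$, the component $(e_3e_3^T,\,2n^{-1}e_3e_3^T)$ stays bounded. For even $n$, the matrix $e_1e_2^T+n^{-1}e_2e_3^T$ has a single Jordan block. By Theorem 3.1(ii), we can take $\varepsilon_n$ so small that all three weights exceed $n$ in absolute value. (A sequence with three diverging components and a limit of this type appears in [13, section 3].)

Under any numbering, the odd updates force a group to have at most two members. On the even updates, the sum over such a group is either a single component or $\underline Y^{(n)}$ minus a single component, so it is unbounded. Thus no fixed index set satisfies (1.2) along the whole sequence.

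**Example 4.2.** It is stated in [10, section 3] that the limit has rank $R+m$, where $m$ is the number of defective eigenvalues. This rests on an inaccurate statement of the formula of Ja'Ja'. For $M$ with real eigenvalues, the rank of $(I_R,M)$ is $R$ plus the largest number of Jordan blocks of size at least 2 that belong to *one* eigenvalue; see [4] and Sumi, Miyazaki, and Sakata [14].

For instance, let $R=4$ and let $M$ have two Jordan blocks of size 2, with eigenvalues 0 and 1. Then $M$ is similar to a companion matrix. Changing the last column of that matrix produces distinct real eigenvalues, so $(I_4,M)$ has rank 5. Yet by Theorem 3.1, every sequence of CP updates converging to it has two groups. The groups are therefore counted by the defective eigenvalues, as in [10], but not by the rank.

## 5. Discussion

Near a regular limit, CP components are the eigenprojectors of a convergent sequence of matrices, up to convergent factors. The sum over a cluster of eigenvalues converges, while a single projector can stay bounded only by splitting off a Jordan block of size 1. These two observations give the divergence theorem. Theorem 3.1 does not use optimality, so its conclusions are independent of the algorithm and of the norm being minimized.

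Regularity of the limit is a hypothesis in section 3, as it is in [10]. We have not shown that it holds for almost every $\underline X$. Without it, the compactness argument of [1, 6] still gives a weaker conclusion. If no best approximation exists, every minimizing sequence has a subsequence on which each weight is bounded or tends to infinity in magnitude, and not all are bounded. The unbounded components then satisfy (1.2) as a single group. By Theorem 2.1, divergence in this sense is unavoidable almost everywhere in case 2, and on a set of positive volume in cases 3, 5, 8, and 9.

## References

[1] V. De Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[2] C. Eckart and G. Young, *The approximation of one matrix by another of lower rank*, Psychometrika, 1 (1936), pp. 211–218.

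[3] E. Evert and L. De Lathauwer, *Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor*, arXiv:2112.08283.

[4] J. Ja'Ja', *Optimal evaluation of pairs of bilinear forms*, SIAM J. Comput., 8 (1979), pp. 443–462.

[5] T. Kato, *Perturbation Theory for Linear Operators*, Springer, Berlin, 1966.

[6] W. P. Krijnen, T. K. Dijkstra, and A. Stegeman, *On the non-existence of optimal solutions and the occurrence of "degeneracy" in the Candecomp/Parafac model*, Psychometrika, 73 (2008), pp. 431–439.

[7] J. B. Kruskal, *Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics*, Linear Algebra Appl., 18 (1977), pp. 95–138.

[8] J. B. Kruskal, R. A. Harshman, and M. E. Lundy, *How 3-MFA data can cause degenerate Parafac solutions, among other relationships*, in Multiway Data Analysis, R. Coppi and S. Bolasco, eds., North-Holland, Amsterdam, 1989, pp. 115–121.

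[9] A. Stegeman, *Degeneracy in Candecomp/Parafac explained for $p\times p\times2$ arrays of rank $p+1$ or higher*, Psychometrika, 71 (2006), pp. 483–501.

[10] A. Stegeman, *Low-rank approximation of generic $p\times q\times2$ arrays and diverging components in the Candecomp/Parafac model*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 988–1007.

[11] A. Stegeman, *On the (non)existence of best low-rank approximations of generic $I\times J\times2$ arrays*, arXiv:1309.5727.

[12] A. Stegeman and L. De Lathauwer, *A method to avoid diverging components in the Candecomp/Parafac model for generic $I\times J\times2$ arrays*, SIAM J. Matrix Anal. Appl., 30 (2009), pp. 1614–1638.

[13] A. Stegeman and L. De Lathauwer, *Are diverging CP components always nearly proportional?*, arXiv:1110.1988.

[14] T. Sumi, M. Miyazaki, and T. Sakata, *Rank of 3-tensors with 2 slices and Kronecker canonical forms*, Linear Algebra Appl., 431 (2009), pp. 1858–1868.

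[15] J. M. F. ten Berge and H. A. L. Kiers, *Simplicity of core arrays in three-way principal component analysis and the typical rank of $p\times q\times2$ arrays*, Linear Algebra Appl., 294 (1999), pp. 169–179.
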